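# A Short Proof for Learning Nondeterministic Real-Time Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the correctness and complexity theorem for the algorithm NRTALearning of An, Zhan, Zhan and Zhang. Suppose the target has $n$ residual languages, $m$ actions and constants at most $\kappa$, and counterexamples have length at most $h$. Then its canonical residual real-time automaton is learned with $B=O(n^2+m\kappa n)$ equivalence queries and $O(h(h+n)B^2)$ membership queries. The original membership bound is $O(nh^2B^2)$. We make two provisions explicit and show that neither can simply be dropped. Large delays in counterexamples are capped, which needs no knowledge of $\kappa$. Also, either the table is kept evidence-closed, or the last hypothesis is completed by redundant transitions without further queries.

## 1 Model learning with a minimally adequate teacher

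In Angluin's framework [2], a learner identifies an unknown language $\mathcal L$ by questioning a teacher. A *membership query* asks whether a word lies in $\mathcal L$. An *equivalence query* submits a hypothesis automaton, which the teacher either confirms or refutes with a counterexample.

The algorithm $NL^*$ [3] learns the canonical residual automata of Denis, Lemay and Terlutte [5] in this framework. NRTALearning [1] carries the approach over to words with real-valued delays.

## 2 Real-time automata

Let $\Sigma$ be an alphabet of $m\ge1$ actions. A *timed action* is a pair $\sigma=(a,\tau)\in\Sigma\times\mathbb R_{\ge0}$. A *word* is a finite sequence of timed actions.

**Definition (Real-time automata).** An RTA has finitely many locations, some initial and some accepting, and finitely many transitions $(q,a,I,q')$. Here $a\in\Sigma$, and $I$ is an interval with endpoints in $\mathbb N\cup\{\infty\}$. The transition can read $(a,\tau)$ when $\tau\in I$. A word is accepted if some run on it leads from an initial to an accepting location.

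Write $\delta(q,\sigma)$ for the set of successors of $q$ on $\sigma$. We identify RTAs that differ only in the names of locations or in how $\delta$ is cut into intervals.

Throughout, $\mathcal L$ is recognized by an RTA whose finite endpoints are at most an integer $\kappa\ge1$. Such an RTA cannot distinguish delays within one of the *regions* $[0,0],(0,1),\dots,[\kappa,\kappa],(\kappa,\infty)$. We represent the regions by
$$A=\Sigma\times\{0,\tfrac12,1,\dots,\kappa,\kappa+\tfrac12\},\qquad |A|=m(2\kappa+2).$$

## 3 Motivation and basic ideas

Learners of residual automata are hard to analyze because a counterexample need not create a location, and locations can disappear.

The analysis of $NL^*$ [3] first relates the languages of the hypothesis states to the table. It then follows a measure with four components: upper rows, rows, prime rows, and strict inclusions between rows. The last two can move in either direction. The symbolic learner of Chubachi et al. [4] enforces three conditions on its hypothesis in order to reuse the correctness argument of [3]. Moerman and Sammartino [9] analyze a modified $NL^*$ through refinements of the order on rows. Kinoshita and Waga [7] treat alternating RTAs. Their termination argument rests on agreement of the hypothesis with the whole table, and gives an exponential bound.

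Our proof uses one invariant (Lemma 1) and two observations.

- **Progress.** A counterexample either crosses a previously unseen edge of the minimal deterministic automaton over $A$, or forces a prefix to be promoted to a location. Each kind of event is counted directly.
- **Canonicity.** In a correct hypothesis, every location is reached by its own prefix, because a minimal exception would have a composed row.

We never prove that the languages of the locations agree with the table, and we need no combined measure. The termination proof uses nothing about how guards are refined: it is enough that each sampled delay lies in its own interval.

Several ingredients are inherited. For words in the table, the inclusion in Lemma 1 comes from [3] and is Condition 2 of [4]. Our step is to extend it to every word whose edges have been seen. Counting rows, primes and inclusions also goes back to [3]. Adding all suffixes of a counterexample is due to Maler and Pnueli [8], and progress through closedness defects is developed in general form in [6].

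## 4 Residual real-time automata

The *residual* of a word $u$ is $[u]=u^{-1}\mathcal L=\{e: ue\in\mathcal L\}$. Clearly $[u]=[v]$ implies $[u\sigma]=[v\sigma]$. A residual is determined by the set of locations that $u$ reaches in an RTA for $\mathcal L$, so the number $n$ of residuals is finite.

In a finite family of sets, call a member *composed* if it is a union of one or more strictly smaller members, and *prime* otherwise. By induction on inclusion, every member is a union of one or more primes.

**Definition (Canonical residual real-time automaton).** The CRRTA of $\mathcal L$ has the prime residuals as locations. A location $X$ is initial iff $X\subseteq\mathcal L$, and accepting iff $\epsilon\in X$. Moreover, $Y\in\delta(X,\sigma)$ iff $Y\subseteq\sigma^{-1}X$.

This is an RTA because $\sigma^{-1}X$ depends on $\sigma$ only through its action and region. Under our convention the empty set, if present, is prime, as the all-negative row is in the tables of [1]. For the convention that excludes it, delete this one dead location from both the CRRTA and the learner's output.

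We recall why the CRRTA is the natural target [1, 5], although the proof will not need it. Every residual is a union of primes, so induction on word length shows that location $X$ accepts exactly $X$. Conversely, consider any RTA for $\mathcal L$ whose locations all accept residuals. Then $[u]$ is the union of the languages of the locations reached by $u$, so every nonempty prime is the language of a location. Hence the CRRTA without its dead location is a smallest such RTA.

## 5 NRTALearning

We follow the EMSOFT presentation [1] for the table conditions and the hypothesis. Its text does not spell out the repairs or the counterexample processing. We use the standard repairs, in any order, and add all prefixes and suffixes of each counterexample.

### 5.1 Observation table

A table consists of a finite prefix-closed set $U=S\cup R$, with $S$ and $R$ disjoint, and a finite set $E$ of suffixes containing $\epsilon$. For any words $u,v$ put
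$$row(u)=[u]\cap E,\qquad u\le v\iff row(u)\subseteq row(v),\qquad {\downarrow}u=\{s\in S:s\le u\}.$$
The learner obtains the rows of $U$ by membership queries. A word of $U$ is prime or composed according to the status of its row among the rows of $U$.

The table is *prepared* if it meets four conditions.

- **Reduced:** the words of $S$ are prime and have pairwise different rows.
- **Closed:** every row of $U$ is a union of one or more rows of $S$.
- **Consistent:** if $u\sigma,v\sigma\in U$ and $u\le v$, then $u\sigma\le v\sigma$.
- **Distinct:** if $v\sigma\in U$ and $s\in{\downarrow}v$, then $s\sigma\in U$.

A fifth condition, taken here in the form of [7], is optional. We treat the algorithm both with and without it.

- **Evidence-closed:** $s\sigma\in U$ for every $s\in S$ and every timed action $\sigma$ occurring in the table.

Initially $S=E=\{\epsilon\}$ and $R=\Sigma\times\{0\}$. Before each equivalence query, the learner applies the following repairs until none is possible. New words of $U$ are placed in $R$.

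- **Demotion.** Move a composed word from $S$ to $R$.
- **Promotion.** If $r\in R$ is prime and its row is not a row of $S$, move $r$ to $S$. Then add $r(a,0)$ to $U$ for every $a\in\Sigma$.
- **Column repair.** If $u\sigma,v\sigma\in U$, $u\le v$ and $e\in row(u\sigma)\setminus row(v\sigma)$, add $\sigma e$ to $E$.
- **Row repair.** Add a missing word $s\sigma$ required by distinctness, or by evidence-closedness if that is imposed.

The sets $U$ and $E$ only grow, $U$ stays prefix-closed, and the rows of $S$ stay pairwise different. When no repair applies, $S$ has exactly one word for each prime row, and the table is prepared.

### 5.2 Hypothesis construction

The hypothesis $\mathcal H$ has locations $S$, initial locations ${\downarrow}\epsilon$, and accepting locations $S\cap\mathcal L$.

For $s\in S$ and $a\in\Sigma$, let $0=\tau_0<\dots<\tau_j$ be the *samples*, that is, the delays with $s(a,\tau_i)\in U$. They will always be multiples of $\frac12$. The partition function cuts $\mathbb R_{\ge0}$ into consecutive intervals $I_0,\dots,I_j$. The interval $I_i$ begins at $\tau_i$ if $\tau_i$ is an integer, and just after $\lfloor\tau_i\rfloor$ otherwise. Thus $\tau_i\in I_i$. Set
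$$\delta(s,(a,\tau))={\downarrow}\big(s(a,\tau_i)\big)\qquad\text{for }\tau\in I_i .$$
In [1], other words with the same row as $s$ also contribute transitions. By distinctness and consistency they contribute nothing new.

Let $Reach(w)$ be the set of locations that $\mathcal H$ reaches on $w$ from its initial locations. Two facts are immediate from the construction and closedness.

- **(H1)** If $s\in S$ and $s\sigma\in U$, then $\delta(s,\sigma)={\downarrow}(s\sigma)$.
- **(H2)** Every set $Reach(w)$ is nonempty and downward closed in $(S,\le)$.

### 5.3 Counterexample processing and output

The learner converts each counterexample into one over $A$. It then adds all prefixes of that word to $U$ and all suffixes to $E$.

For the conversion, replace each non-integer delay $\tau$ by $\lfloor\tau\rfloor+\frac12$. No RTA notices this change. If the teacher uses only delays below $\kappa+1$, nothing more is needed.

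For an unrestricted teacher we add a *capping* step. For $K=0,1,2,\dots$, replace the counterexample's delays above $K$ by $K+\frac12$. Stop at the first $K$ for which the result is still a counterexample, which one membership query decides. Inductively the table is over $A$, so the constants of $\mathcal H$ are at most $\kappa$, and $K=\kappa$ succeeds. Capping therefore yields a word over $A$ in at most $\kappa+1$ queries, without knowing $\kappa$.

When the teacher confirms $\mathcal H$, the evidence-closed version returns it unchanged. For the other version we add a *completion* step: insert each missing transition $s\xrightarrow{\sigma}t$ with $[t]\subseteq[s\sigma]$. This needs no queries. Since $\mathcal H$ recognizes $\mathcal L$, these are finitely many inclusion tests between finite automata over the actions and regions of $\mathcal H$.

**Theorem (Correctness and Complexity).** *Let $\mathcal L$ have parameters $n,m,\kappa$ as above, and let all counterexamples have length at most $h$, where $h\ge1$. Put*
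$$B=1+n|A|+\tfrac12n(n+1)=O(n^2+m\kappa n).$$
*For every teacher and every order of repairs, both versions of the algorithm of this section terminate and return the CRRTA of $\mathcal L$. They use at most $B$ equivalence queries and $O(h(h+n)B^2)$ membership queries.*

Since $h+n\le 2nh$, this implies the membership bound stated in [1],
$$O\big((n+nh(n^2+m\kappa n))\cdot h(n^2+m\kappa n)\big).$$

## 6 Correctness and complexity

### 6.1 The invariant

An *edge* is a pair $(X,\sigma)$ with $X$ a residual and $\sigma\in A$. There are $n|A|$ edges. An edge is *seen* if it equals $([v],\sigma)$ for some $v\sigma\in U$.

A word $w$ is *covered* if $([u],\sigma)$ is seen for every prefix $u\sigma$ of $w$. Words of $U$ are covered, and so are prefixes of covered words.

**Lemma 1.** *Let the table be prepared and let $w$ be covered. Then $Reach(w)\subseteq{\downarrow}w$. Moreover, if $w=u\sigma$, then $s\sigma\in U$ for every $s\in Reach(u)$.*

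*Proof.* We use induction on $|w|$, starting from $Reach(\epsilon)={\downarrow}\epsilon$. For $w=u\sigma$, choose $v\sigma\in U$ with $[v]=[u]$. By induction, every $s\in Reach(u)$ satisfies $s\le v$. Distinctness gives $s\sigma\in U$, and consistency gives $s\sigma\le v\sigma$. As $[v\sigma]=[w]$, (H1) yields $\delta(s,\sigma)\subseteq{\downarrow}w$. ∎

### 6.2 Termination

**Lemma 2.** *If an equivalence query yields a counterexample $w$ that is already covered, then a promotion occurs before any further equivalence query.*

*Proof.* All notation refers to the table that produced the refuted hypothesis $\mathcal H$. If $\mathcal H$ accepted $w$, Lemma 1 would give a location $s$ with $\epsilon\in row(s)\subseteq row(w)$. Then $w\in\mathcal L$, and $w$ would not be a counterexample. So $\mathcal H$ rejects $w$, and $w\in\mathcal L$.

Suppose the next prepared table, with sets $S'$ and $E'$, is reached without a promotion. Then $S'\subseteq S$, and $E'$ contains $E$ and all suffixes of $w$. Consequently:

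> $(*)$ If $v\in U$, $e$ is a suffix of $w$, and $ve\in\mathcal L$, then $te\in\mathcal L$ for some $t\in{\downarrow}v$.

Indeed, closedness of the new table gives $t\in S'$ with $e\in[t]\cap E'\subseteq[v]$, and restricting to $E$ gives $t\le v$.

We show by induction on $|u|$ that whenever $w=ue$, some $s\in Reach(u)$ has $se\in\mathcal L$. For $u=\epsilon$, apply $(*)$ with $v=\epsilon$. Next let $w=u\sigma e$, and let $s\in Reach(u)$ have $s\sigma e\in\mathcal L$. Lemma 1 gives $s\sigma\in U$. So $(*)$ gives $t\in{\downarrow}(s\sigma)=\delta(s,\sigma)\subseteq Reach(u\sigma)$ with $te\in\mathcal L$.

Taking $u=w$ shows that $\mathcal H$ accepts $w$, a contradiction. ∎

**Lemma 3.** *A run has at most $\frac12n(n+1)$ promotions and at most $n^2$ column repairs.*

*Proof.* The number $k$ of different rows of $U$ never decreases and is at most $n$.

While $k$ is constant, a prime word $r$ stays prime. To see this, choose $k$ words of $U$ with different rows, including $r$. They continue to represent all the rows. If $row(r)$ later became a union of rows of the other representatives, restricting to the earlier columns would show that it was such a union already.

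So a promoted word remains in $S$ at least until $k$ changes. Since $|S|\le k$, at most $k$ words are moved into $S$ at each value of $k$. Summing over $k$ gives the first bound.

A column repair destroys the inclusion $[u]\cap E\subseteq[v]$ for some pair of residuals. As $E$ only grows, this happens at most once for each of the $n^2$ pairs. ∎

*Proof of termination and the query bounds.* A counterexample that is not covered makes a new edge seen when its prefixes enter $U$. By Lemma 2, between any two successive equivalence queries there is therefore a newly seen edge or a promotion. By Lemma 3, there are at most $B$ equivalence queries.

At most $1+n^2$ words ever belong to $S$. Every nonempty word of $U$ extends one of them by a letter of $A$, or is a prefix of a counterexample. Every nonempty word of $E$ comes from a column repair, or is a suffix of a counterexample. Hence
$$|U|\le 1+(1+n^2)|A|+hB=O((h+n)B),\qquad |E|\le 1+n^2+hB=O(hB).$$

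Row repairs enlarge $U$, and demotions outnumber promotions by at most one. So all four repairs occur finitely often, and the algorithm terminates. It asks at most $|U||E|+(\kappa+1)B=O(h(h+n)B^2)$ membership queries. ∎

### 6.3 Canonicity

*Proof that the output is the CRRTA.* Let $\mathcal H$ be the last hypothesis. It recognizes $\mathcal L$, so for every word $w$, the residual $[w]$ is the language accepted from $Reach(w)$.

Call $s\in S$ *good* if $s\in Reach(s)$. By Lemma 1 and (H2), a good $s$ has $Reach(s)={\downarrow}s$. Suppose all members of $Reach(w)$ are good. Then (H2) gives $Reach(w)=\bigcup_{t\in Reach(w)}Reach(t)$, and therefore
$$[w]=\bigcup_{t\in Reach(w)}[t].\tag{1}$$

Suppose some $s\in S$ is not good, and choose it minimal for $\le$. By Lemma 1, all members of $Reach(s)$ lie strictly below $s$, so they are good. Intersecting (1) for $w=s$ with $E$ shows that $s$ is composed, contrary to reducedness. Hence every location is good, and (1) holds for every word $w$.

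We now check that $s\mapsto[s]$ identifies the output with the CRRTA.

*Locations.* The map is injective because the rows of $S$ differ. By (1), every prime residual is some $[t]$ with $t\in S$. If $[s]$ were composed, applying (1) to its smaller parts would express it as a union of sets $[t]$ with $t\in S\setminus\{s\}$. Intersecting with $E$ would make $s$ composed. So the image is exactly the set of prime residuals.

*Initial and accepting locations.* If $s$ is initial, then $[s]\subseteq\mathcal L$ by (1) with $w=\epsilon$. Conversely, $[s]\subseteq\mathcal L$ implies $s\le\epsilon$. By definition, $s$ is accepting iff $\epsilon\in[s]$.

*Transitions.* If $t\in\delta(s,\sigma)$, then $t\in Reach(s\sigma)$ because $s$ is good. So $[t]\subseteq[s\sigma]$ by (1). Thus every transition of $\mathcal H$ belongs to the CRRTA, and completion adds exactly the remaining ones.

It remains to show that none is missing when the table is evidence-closed. In that case all locations have the same samples, and hence the same intervals. For each $\sigma$ there is then a sampled $\sigma'$ with $\delta(q,\sigma)=\delta(q,\sigma')$ for all $q\in S$. It follows that $Reach(s\sigma)=Reach(s\sigma')$, so $[s\sigma]=[s\sigma']$. Therefore $[t]\subseteq[s\sigma]$ implies $t\in{\downarrow}(s\sigma')=\delta(s,\sigma)$. ∎

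## 7 Examples

The following examples explain the two provisions of Section 5.3.

**Large delays.** Let $\mathcal L=\{(a,\tau):\tau>0\}$, and omit capping. After the counterexample $(a,N)$, with $N$ a positive integer, the hypothesis accepts exactly the words $(a,\tau)$ with $\tau\ge N$. The teacher can continue with $(a,N-1),\dots,(a,1)$. So with unrestricted delays and no capping, no bound in terms of $n,m,\kappa,h$ holds.

**Missing transitions.** Let $\Sigma=\{a\}$, and let $\mathcal L$ consist of the nonempty words whose last delay is at least $1$. Impose only the four conditions. The first hypothesis accepts nothing, and the counterexample $y=(a,1)$ leads to this prepared table.

| | | $\epsilon$ | $(a,1)$ |
|---|---|---|---|
| $S$ | $\epsilon$ | $-$ | $+$ |
| $S$ | $y$ | $+$ | $+$ |
| $R$ | $(a,0)$ | $-$ | $+$ |
| $R$ | $y(a,0)$ | $-$ | $+$ |

In its hypothesis, both locations move to $\epsilon$ on every delay, and $\epsilon$ also moves to $y$ on delays in $[1,\infty)$. This automaton recognizes $\mathcal L$, but it lacks the CRRTA's loop at $y$ on $[1,\infty)$. Either evidence-closedness or completion supplies that loop.

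## References

1. J. An, B. Zhan, N. Zhan, M. Zhang. Learning nondeterministic real-time automata. Presentation at EMSOFT 2021. The accompanying article is in *ACM Transactions on Embedded Computing Systems* 20(5s), 2021.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75(2), 1987.
3. B. Bollig, P. Habermehl, C. Kern, M. Leucker. Angluin-style learning of NFA. IJCAI 2009. Full version: Research Report LSV-08-28.
4. K. Chubachi, D. Hendrian, R. Yoshinaka, A. Shinohara. Query learning algorithm for residual symbolic finite automata. arXiv:1902.07417.
5. F. Denis, A. Lemay, A. Terlutte. Residual finite state automata. *Fundamenta Informaticae* 51(4), 2002.
6. G. van Heerdt, M. Sammartino, A. Silva. Optimizing automata learning via monads. arXiv:1704.08055.
7. K. Kinoshita, M. Waga. Learning alternating real-time automata. QEST+FORMATS 2026. arXiv:2606.19822.
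8. O. Maler, A. Pnueli. On the learnability of infinitary regular sets. *Information and Computation* 118(2), 1995.
9. J. Moerman, M. Sammartino. Residuality and learning for nondeterministic nominal automata. arXiv:1910.11666.
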